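# On a Short Proof of the Oracle Complexity of the Riemannian Inexact Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Jiang, Liu, and So showed that their Riemannian inexact augmented Lagrangian (RiAL) method, which uses the classical dual update, reaches an $\varepsilon$-stationary point of a nonsmooth composite problem within $\mathcal O(\varepsilon^{-3})$ first-order oracle calls. We give a short, self-contained proof for the same algorithm and stepsizes. It measures progress by the objective itself and uses neither conjugate functions nor the smoothness of the Moreau envelope. A single inequality confines the iterates and counts all gradient steps. We also restore a factor missing from the original level-set assumption and show by example that the statement fails without it.

## 1 Introduction

This paper concerns the Riemannian nonsmooth composite problem

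$$\min_{x\in\mathcal M}\ \{\Phi(x):=f(x)+h(\mathcal A(x))\}. \tag{1.1}$$

Here $\mathcal E_1$ and $\mathcal E_2$ are finite-dimensional Euclidean spaces and $\mathcal M\subseteq\mathcal E_1$ is an embedded submanifold. The function $f:\mathcal E_1\to\mathbb R$ is continuously differentiable, $\mathcal A:\mathcal E_1\to\mathcal E_2$ is smooth, and $h:\mathcal E_2\to\mathbb R$ is convex and $L_h$-Lipschitz. Sparse principal component analysis and sparse canonical correlation analysis are typical instances.

The augmented Lagrangian (AL) method [7, 9] has been adapted to (1.1) in several ways. For linear $\mathcal A$ and compact $\mathcal M$, Deng and Peng [6] proved convergence with projected multipliers, and Deng et al. [5] obtained the complexity $\mathcal O(\varepsilon^{-3})$ with damped dual steps. Zhou et al. [14] proved convergence for nonlinear $\mathcal A$ with the classical dual update. Xu, Jiang, Liu, and So [11, Theorem 3.1] then obtained the $\mathcal O(\varepsilon^{-3})$ bound in this last setting for their RiAL method. More recently, an $\mathcal O(\varepsilon^{-2})$ bound was given for a different algorithm and certain manifold–regularizer pairs [10].

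The proof in [11] follows the pattern of variable smoothing [3]. It shows that each envelope term has a Lipschitz gradient, and then estimates how much the smoothed objective changes when its parameters are updated. The related minimax analyses [12, 13] also compare consecutive smoothed objectives. *Our aim is to prove the theorem of [11] without either of these steps.*

We use the fact that the AL function equals $\Phi$ at feasible pairs, whatever the multiplier and the penalty. Each inner loop therefore starts at a value no larger than the current value of $\Phi$, and passing back to $\Phi$ at the end of the loop costs a summable amount. Table 1 shows what this removes.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [11] | This paper |
|---|---|---|
| Descent in one step | envelope gradient, firm nonexpansiveness, Lipschitz estimate for the composite gradient | expand a square |
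| Change of multiplier and penalty | conjugate representation, perturbation bound for envelopes | not needed |
| Confinement of the iterates | separate argument, referred to [12] | inequality (3.9) |
| Number of steps | a bound for each loop, then a summation | the same inequality |

The individual estimates have precedents. The multiplier bound (3.6) and the final stationarity check are those of [11]. Lemma 3.1 is a form of the usual approximation bound for the Moreau envelope [2, Theorem 10.51], and a variant appears in [11, (3.24)–(3.25)]. Freezing the auxiliary variable is the standard majorization behind alternating minimization (compare [8]), and the retraction is handled as in [4, Appendix B]. Our contribution is the observation that these estimates alone suffice.

Our hypotheses differ from those printed in [11] in one constant, the height of the level set that is assumed compact. Section 4 shows that this correction is necessary and that it excludes no problem covered in [11].

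## 2 Notation and Preliminaries

We write $\mathrm T_x\mathcal M$ for the tangent space at $x$ and $\mathrm{proj}_{\mathrm T_x\mathcal M}$ for the orthogonal projection onto it. The Jacobian of $\mathcal A$ is $\nabla\mathcal A(x)$, with adjoint $\nabla\mathcal A(x)^\top$. We fix a retraction [1], that is, a smooth map $(x,v)\mapsto \mathrm R_x(v)$ from the tangent bundle to $\mathcal M$ with $\mathrm R_x(0)=x$ and $\frac{\mathrm d}{\mathrm dt}\mathrm R_x(tv)|_{t=0}=v$.

For $\lambda>0$, let $\mathrm{prox}_{\lambda h}(u)$ be the unique minimizer of $h(\cdot)+\|\cdot-u\|^2/(2\lambda)$. We need only two facts from convex analysis:

$$y=\mathrm{prox}_{\lambda h}(u)\ \Longrightarrow\ \frac{u-y}{\lambda}\in\partial h(y),\qquad\quad w\in\partial h(y)\ \Longrightarrow\ \|w\|\le L_h. \tag{2.1}$$

The first is the optimality condition for $y$. The second follows from $\|w\|^2\le h(y+w)-h(y)\le L_h\|w\|$.

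## 3 The RiAL Method and Its Oracle Complexity

We first recall the method of [11] and then prove the complexity bound.

### 3.1 The RiAL Method

Splitting (1.1) by the constraint $y=\mathcal A(x)$ leads to the AL function

$$\mathcal L_\sigma(x,y;z):=f(x)+h(y)+\langle z,\mathcal A(x)-y\rangle+\frac\sigma2\|\mathcal A(x)-y\|^2 .$$

Given a multiplier $z_k$ and a penalty $\sigma_k$, the $k$-th subproblem is to minimize over $\mathcal M$ the function

$$\mathcal L_k(x):=\min_{y\in\mathcal E_2}\mathcal L_{\sigma_k}(x,y;z_k). \tag{3.1}$$

Completing the square shows that the minimum in (3.1) is attained at $Y_k(x):=\mathrm{prox}_{h/\sigma_k}(\mathcal A(x)+z_k/\sigma_k)$. Put

$$\begin{aligned}
Z_k(x)&:=z_k+\sigma_k\big(\mathcal A(x)-Y_k(x)\big),\\
g_k(x)&:=\mathrm{proj}_{\mathrm T_x\mathcal M}\big(\nabla f(x)+\nabla\mathcal A(x)^\top Z_k(x)\big).
\end{aligned}\tag{3.2}$$

The expression for $g_k$ is the one by which [11] computes the Riemannian gradient of $\mathcal L_k$. We take it as a definition and never differentiate $\mathcal L_k$. The subproblems are solved by Riemannian gradient descent (RGD).

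> **Algorithm 1** (RiAL-RGD [11]). Choose $x_1\in\mathcal M$, $\varepsilon_1,\sigma_1>0$, and $b>1$, and let $z_1=0$. For $k=1,2,\dots$:
>
> 1. Start at $x_{k,1}=x_k$. While $\|g_k(x_{k,t})\|>\varepsilon_k$, take the step $x_{k,t+1}=\mathrm R_{x_{k,t}}(-\zeta_{k,t}\,g_k(x_{k,t}))$. Call the final point $x_{k+1}$ and the number of steps $n_k$.
> 2. Set $y_{k+1}=Y_k(x_{k+1})$ and $z_{k+1}=Z_k(x_{k+1})=z_k+\sigma_k(\mathcal A(x_{k+1})-y_{k+1})$.
> 3. Set $\sigma_{k+1}=b\sigma_k$ and $\varepsilon_{k+1}=\varepsilon_k/b$.

### 3.2 Oracle Complexity

The oracle and the notion of stationarity are those of [11].

**Definition 3.1.** One call to the *first-order oracle* at $x\in\mathcal M$, $u\in\mathcal E_2$, and $\lambda>0$ supplies $f(x)$, $\nabla f(x)$, $\mathcal A(x)$, $\nabla\mathcal A(x)$, and $\mathrm{prox}_{\lambda h}(u)$.

**Definition 3.2.** A point $x\in\mathcal M$ is *$\varepsilon$-stationary* if some $y\in\mathcal E_2$ and $z\in\partial h(y)$ satisfy

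$$\big\|\mathrm{proj}_{\mathrm T_x\mathcal M}\big(\nabla f(x)+\nabla\mathcal A(x)^\top z\big)\big\|\le\varepsilon\quad\text{and}\quad\|\mathcal A(x)-y\|\le\varepsilon .$$

**Assumption 3.1.** With $\Upsilon:=\sum_{k\ge1}1/\sigma_k=b/(\sigma_1(b-1))$, the following set is compact:

$$\Omega:=\{x\in\mathcal M\mid\Phi(x)\le\Phi(x_1)+2L_h^2\Upsilon\}.$$

In particular, $\Phi^*:=\inf_{\mathcal M}\Phi=\min_\Omega\Phi$ is finite, so this need not be assumed separately.

**Assumption 3.2.** There are constants $L_f,L_{\mathcal A}^0,L_{\mathcal A}^1,\rho_{\mathcal A}\ge0$ such that:

1. $f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac{L_f}2\|x'-x\|^2$ for all $x,x'\in\mathcal M$;
2. on the convex hull of $\mathcal M$, the map $\mathcal A$ is $L^0_{\mathcal A}$-Lipschitz, $\nabla\mathcal A$ is $L^1_{\mathcal A}$-Lipschitz, and $\|\nabla\mathcal A\|\le\rho_{\mathcal A}$.

Let $\alpha_1,\alpha_2>0$ be any constants such that

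$$\|\mathrm R_x(v)-x\|\le\alpha_1\|v\|,\qquad\|\mathrm R_x(v)-x-v\|\le\alpha_2\|v\|^2 \tag{3.3}$$

for all $x\in\Omega$ and $v\in\mathrm T_x\mathcal M$ with $\|v\|\le1/(2\alpha_2)$. Constants valid for all $v$, as used in [11], qualify. Suitable constants always exist: Taylor's theorem on the compact set $\{(x,v)\mid x\in\Omega,\ v\in\mathrm T_x\mathcal M,\ \|v\|\le1\}$ gives the second inequality with some $\alpha_2\ge1/2$, and the first then holds with $\alpha_1=3/2$.

The stepsize of [11] is $\zeta_{k,t}=1/L_k(x_{k,t})$, where

$$\begin{aligned}
L_k(x)&:=\ell_k\alpha_1^2+2\alpha_2\big(\|\nabla f(x)\|+\rho_{\mathcal A}L_h\big),\\
\ell_k&:=L_f+L_hL^1_{\mathcal A}+\sigma_k\rho_{\mathcal A}L^0_{\mathcal A}.
\end{aligned}\tag{3.4}$$

Since $\nabla f$ is bounded on $\Omega$ and $\sigma_k\ge\sigma_1$, there is a constant $C>0$ with

$$L_k(x)\le C\sigma_k\qquad\text{for all }x\in\Omega,\ k\ge1. \tag{3.5}$$

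By (2.1), and because $z_k$ is either $0$ or a value of $Z_{k-1}$, every $x\in\mathcal M$ satisfies

$$Z_k(x)\in\partial h(Y_k(x)),\qquad\|Z_k(x)\|\le L_h,\qquad\|z_k\|\le L_h. \tag{3.6}$$

The first lemma compares $\mathcal L_k$ with the objective.

**Lemma 3.1.** *For every $x\in\mathcal M$,*

$$\Phi(x)-\frac{2L_h^2}{\sigma_k}\le\mathcal L_k(x)\le\Phi(x). \tag{3.7}$$

*Proof.* For the upper bound, take $y=\mathcal A(x)$ in (3.1). For the lower bound, take any $y$ and put $r=\|\mathcal A(x)-y\|$. Since $h$ is $L_h$-Lipschitz and $\|z_k\|\le L_h$,

$$\mathcal L_{\sigma_k}(x,y;z_k)\ge\Phi(x)-2L_hr+\frac{\sigma_k}2r^2\ge\Phi(x)-\frac{2L_h^2}{\sigma_k}.\qquad\square$$

The second lemma gives the decrease in one step.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $x\in\Omega$ with $g:=g_k(x)\ne0$. Then $x':=\mathrm R_x(-g/L_k(x))$ satisfies*

$$\mathcal L_k(x')\le\mathcal L_k(x)-\frac{\|g\|^2}{2L_k(x)}. \tag{3.8}$$

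*Proof.* Put $v=-g/L_k(x)$ and $p=\nabla f(x)+\nabla\mathcal A(x)^\top Z_k(x)$, so that $g$ is the tangential part of $p$. By (3.4) and (3.6), we have $\ell_k\alpha_1^2+2\alpha_2\|p\|\le L_k(x)$. In particular $\|v\|\le1/(2\alpha_2)$, so (3.3) applies.

Put $d=x'-x$ and $e=\mathcal A(x')-\mathcal A(x)$. Assumption 3.2, applied on the segment $[x,x']$, gives

$$\|e\|^2\le\rho_{\mathcal A}L^0_{\mathcal A}\|d\|^2,\qquad\|e-\nabla\mathcal A(x)d\|\le\tfrac12L^1_{\mathcal A}\|d\|^2 .$$

We bound $\mathcal L_k(x')$ by keeping the old minimizer $y=Y_k(x)$ in (3.1) and expanding the square:

$$\begin{aligned}
\mathcal L_k(x')-\mathcal L_k(x)&\le f(x')-f(x)+\langle Z_k(x),e\rangle+\frac{\sigma_k}2\|e\|^2\\
&\overset{\text{(a)}}{\le}\langle p,d\rangle+\frac{\ell_k}2\|d\|^2\\
&\overset{\text{(b)}}{\le}\langle g,v\rangle+\Big(\alpha_2\|p\|+\frac{\ell_k\alpha_1^2}2\Big)\|v\|^2\\
&\le\langle g,v\rangle+\frac{L_k(x)}2\|v\|^2=-\frac{\|g\|^2}{2L_k(x)}.
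\end{aligned}$$

Step (a) uses the inequality for $f$, the two bounds on $e$, and $\|Z_k(x)\|\le L_h$. Step (b) uses (3.3) and $\langle p,v\rangle=\langle g,v\rangle$. $\square$

The two lemmas yield the complexity bound.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and run Algorithm 1 with $\zeta_{k,t}=1/L_k(x_{k,t})$. Given $\varepsilon>0$, let $K$ be the first index with $\max\{\varepsilon_K,2L_h/\sigma_K\}\le\varepsilon$. Then every inner loop terminates, and $x_{K+1}$ is an $\varepsilon$-stationary point of (1.1). It is computed with $\mathcal O(\varepsilon^{-3})$ first-order oracle calls.*

*Proof.* Put $\delta_k:=\varepsilon_k^2/(2C\sigma_k)=\delta_1b^{-3(k-1)}$. We claim that every iterate $x_{k,t}$ satisfies

$$\Phi(x_{k,t})+\sum_{i<k}n_i\delta_i+(t-1)\delta_k\le\Phi(x_1)+2L_h^2\Upsilon. \tag{3.9}$$

We argue by induction in the order in which the iterates are generated. If (3.9) holds for all earlier iterates, then they lie in $\Omega$. By (3.8), (3.5), and the stopping rule, each step taken so far in a loop $i\le k$ has lowered $\mathcal L_i$ by at least $\delta_i$. Using both sides of (3.7), we get

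$$\Phi(x_{k,t})-\frac{2L_h^2}{\sigma_k}\le\mathcal L_k(x_{k,t})\le\mathcal L_k(x_k)-(t-1)\delta_k\le\Phi(x_k)-(t-1)\delta_k .$$

In the same way, $\Phi(x_{i+1})-2L_h^2/\sigma_i\le\Phi(x_i)-n_i\delta_i$ for each $i<k$. Adding these inequalities proves (3.9).

Since $\Phi\ge\Phi^*$, inequality (3.9) bounds $t$, so every loop terminates. At the last iterate of loop $K$, it gives

$$\delta_K\sum_{k=1}^Kn_k\le\sum_{k=1}^Kn_k\delta_k\le\Delta:=\Phi(x_1)-\Phi^*+2L_h^2\Upsilon. \tag{3.10}$$

Let $\theta:=\max\{\varepsilon_1,2L_h/\sigma_1\}$. The minimality of $K$ gives $b^{K-1}\le\max\{1,b\theta/\varepsilon\}$. Hence the number of evaluations of (3.2) is

$$\sum_{k=1}^K(n_k+1)\le K+\frac{\Delta}{\delta_1}\max\Big\{1,\frac{b\theta}\varepsilon\Big\}^3=\mathcal O(\varepsilon^{-3}).$$

Each evaluation takes at most two oracle calls, and the algorithm needs no others.

Finally, (3.6) gives $z_{K+1}\in\partial h(y_{K+1})$. For this pair, the two residuals of Definition 3.2 at $x_{K+1}$ are

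$$\|g_K(x_{K+1})\|\le\varepsilon_K\le\varepsilon\qquad\text{and}\qquad\frac{\|z_{K+1}-z_K\|}{\sigma_K}\le\frac{2L_h}{\sigma_K}\le\varepsilon.\qquad\square$$

The proof has two further consequences. First, (3.10) holds for every $K$, so $\sum_kn_kb^{-3k}<\infty$. Dominated convergence then gives

$$b^{-3K}\sum_{k\le K}n_k=\sum_{k\le K}(n_kb^{-3k})\,b^{-3(K-k)}\longrightarrow0 .$$

For each fixed problem and input, the number of oracle calls is therefore $o(\varepsilon^{-3})$. We do not claim this uniformly over problems.

Second, the step count depends on the dual update only through $\|z_k\|\le L_h$. For any rule that keeps $\|z_k\|\le B$, such as projection [6] or damping [5], the same proof applies with $2L_h$ replaced by $L_h+B$ and $2L_h^2$ by $(L_h+B)^2/2$ throughout. Stationarity is then certified by $Y_K(x_{K+1})$ and $Z_K(x_{K+1})$.

## 4 The Level-Set Assumption

Assumption 3.1 of [11] asks for compactness of

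$$\Omega_{x_1}:=\{x\in\mathcal M\mid\Phi(x)\le\Phi(x_1)+\Upsilon\}.$$

This omits the factor $2L_h^2$, although the increase accumulated in the proof of [11, Lemma 3.4] is also $2L_h^2\Upsilon$. Restoring the factor loses nothing that the argument of [11] establishes.

- If $\mathcal M$ is compact, both assumptions hold automatically. If $2L_h^2\le1$, then $\Omega$ is a closed subset of $\Omega_{x_1}$, so the printed assumption implies ours.
- In general, multiplying the free input $\sigma_1$ by $\max\{1,2L_h^2\}$ makes $\Omega$ a closed subset of the original $\Omega_{x_1}$. Thus Theorem 3.1 covers every problem and starting point admitted in [11].
- The proof in [11] requires the iterates to remain in $\Omega_{x_1}$. Whenever they do, our proof works with $\sigma_1$ unchanged and with $\alpha_1,\alpha_2,C$ chosen for $\Omega_{x_1}$, because (3.3) and (3.5) are used only at iterates.

When the iterates leave $\Omega_{x_1}$, the printed statement can fail.

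**Proposition 4.1.** *For $m\ge2$, let $\mathcal M=(-m,m)\subset\mathbb R$ and*

$$f(x)=-(m+1)x,\qquad\mathcal A(x)=x,\qquad h(y)=2(m+1)|y|,$$

$$\mathrm R_x(v)=m\tanh\Big(\operatorname{artanh}\frac xm+\frac{mv}{m^2-x^2}\Big).$$

*Take $x_1=\sigma_1=\varepsilon_1=1$ and $b=2$. Then Assumption 3.2 holds, $\Phi\ge0$, and $\{x\in\mathcal M\mid\Phi(x)\le\Phi(x_1)+s\}$ is compact for $0\le s<m^2-1$, in particular for $s=\Upsilon=2$. Yet for any positive stepsizes, the first inner loop never ends and no iterate is $\varepsilon$-stationary for any $\varepsilon<1$.*

*Proof.* Assumption 3.2 holds with $L_f=L^1_{\mathcal A}=0$ and $L^0_{\mathcal A}=\rho_{\mathcal A}=1$. Since $\Phi(x)=(m+1)(2|x|-x)\ge0$, the level set is $[-u/3,u]$ with $u=1+s/(m+1)<m$.

On $\mathcal M$ we have $Y_1(x)=0$ and $Z_1(x)=x$, so $g_1(x)=x-m-1<-1$. The stopping test therefore always fails. As $\mathrm R_x$ is increasing, all iterates lie in $[1,m)$. For such a point $x$, the condition $|x-y|\le\varepsilon<1$ forces $y>0$ and $\partial h(y)=\{2(m+1)\}$. The first residual in Definition 3.2 is then $m+1>\varepsilon$. $\square$

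In this example $m^2-1=L_h(L_h-4)/4$, so a margin of order $L_h^2$ is necessary.

Requiring $\mathcal M$ to be closed would not save the printed statement. Take the same functions and inputs with $m=2$ on $\mathcal M=\mathbb R$, and let $\mathrm R_x(v)=x+v+\chi(x)v^2$, where $\chi$ is smooth and vanishes on $\Omega_{x_1}=[-5/9,5/3]$. With $\alpha_1=\alpha_2=1$, the iterates follow $x\mapsto x+(3-x)/19$ until they reach a point $\bar x\in(5/3,2)$. Choosing $\chi(\bar x)=-19/(3-\bar x)$ keeps them at $\bar x$ forever, although $|g_1(\bar x)|>1$.

## 5 Concluding Remarks

We have derived the $\mathcal O(\varepsilon^{-3})$ oracle complexity of RiAL-RGD by testing the minimum in (3.1) at two points. The feasible choice $y=\mathcal A(x)$ links each inner loop to the objective, and the previous minimizer gives descent within the loop. One telescoping inequality then yields confinement, termination, and the total cost. Since the argument treats all bounded multiplier rules alike, it does not explain the practical advantage of the classical dual step reported in [11].
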